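# Repeated Bilateral Trade: The Exact Sample Complexity of Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform posts prices to a stream of seller-buyer pairs and sees only who accepts. It wants a price that nearly maximizes the expected Hölder mean, of order $\lambda\in[-\infty,0]$, of the two traders' gains. For independent valuations, Bachoc, Colomboni, and Kaufmann (2026) placed the $(\varepsilon,\delta)$-PAC sample complexity between $\varepsilon^{-2}\ln(1/\delta)$ and $\varepsilon^{-2}\ln^3(1/(\varepsilon\delta))$. We determine it up to universal constants, jointly in $\lambda$, $\varepsilon$, and $\delta$. Let $\Lambda=\max\{1,\min\{|\lambda|^{-1/2},\ln(1/\varepsilon)\}\}$. Learning at level $\lambda$ takes $\Theta(\varepsilon^{-2}\Lambda\ln(1/\delta))$ rounds. Learning at all levels in $[-\infty,\lambda]$ at once takes $\Theta(\varepsilon^{-2}\Lambda(\Lambda+\ln(1/\delta)))$ rounds, as does learning at level $\lambda$ with non-adaptive prices. Thus neither earlier bound is tight for the whole family, and Nash fairness is strictly harder to learn than every fixed negative order.

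**Keywords:** bilateral trade, fairness, pure exploration, sample complexity, adaptivity

## 1 Introduction

A price accepted by both a seller and a buyer determines how they share the surplus of their trade. The classical gain from trade records only the size of that surplus. To account for the shares, Bachoc et al. (2024) scored a trade by the smaller of the two gains. Bachoc, Colomboni, and Kaufmann (2026), henceforth BCK, derived from axioms a family of scores that runs from this Rawlsian minimum to Nash's geometric mean.

BCK showed that $\widetilde O(\varepsilon^{-2})$ posted prices suffice to optimize all these scores to accuracy $\varepsilon$, and they left the logarithmic factors open. These factors decide three qualitative questions. Are some notions of fairness harder to learn than others? Does it cost anything to choose the notion after collecting the data? Does it help to adapt prices to past feedback? We find the exact rates, which answer all three questions positively.

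### 1.1 Problem Formulation

We use the model of BCK. In round $t$, the learner posts $P_t\in[0,1]$ to a new pair with hidden valuations $S_t,B_t\in[0,1]$. Its feedback consists of the bits $\mathbb I\{S_t\le P_t\}$ and $\mathbb I\{P_t\le B_t\}$.

#### 1.1.1 Fair-Gain Objectives

For $x,y>0$ and $-\infty<\lambda<0$, let
$$M_\lambda(x,y)=\Big(\frac{x^\lambda+y^\lambda}{2}\Big)^{1/\lambda},\qquad M_0(x,y)=\sqrt{xy},\qquad M_{-\infty}(x,y)=\min(x,y).$$
All these means are set to $0$ when $xy=0$. At fairness level $\lambda$, the price $p$ earns $M_\lambda((p-s)_+,(b-p)_+)$ against valuations $(s,b)$.

#### 1.1.2 Valuation Model

An *instance* is the law of a pair $(S,B)$ of independent $[0,1]$-valued random variables. The pairs $(S_t,B_t)$ are i.i.d. copies of $(S,B)$, and no regularity is assumed. Write
$$G_\lambda(p)=\mathbb E\big[M_\lambda((p-S)_+,(B-p)_+)\big],\qquad G_\lambda^\star=\max_{p\in[0,1]}G_\lambda(p).$$

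#### 1.1.3 Learning Objectives

Let $\Gamma\subseteq[-\infty,0]$. A possibly randomized algorithm is *$(\varepsilon,\delta)$-PAC on $\Gamma$* if, on every instance, it stops at an almost surely finite time $\tau$ and outputs prices $(\widehat p_\mu)_{\mu\in\Gamma}$ with
$$\mathbb P\big[G_\mu^\star-G_\mu(\widehat p_\mu)\le\varepsilon\ \text{ for all }\mu\in\Gamma\big]\ge1-\delta .$$
Its sample complexity is the supremum of $\mathbb E[\tau]$ over instances. It is *non-adaptive* if $\tau$ and the posted prices depend only on its internal randomness. We study the least achievable sample complexity in three settings:

- $N^{\rm fix}_\lambda(\varepsilon,\delta)$, for $\Gamma=\{\lambda\}$;
- $N^{\rm na}_\lambda(\varepsilon,\delta)$, for $\Gamma=\{\lambda\}$ and non-adaptive algorithms;
- $N^{\rm unif}_\lambda(\varepsilon,\delta)$, for $\Gamma=[-\infty,\lambda]$.

The uniform-in-fairness problem of BCK is $N_0^{\rm unif}$.

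### 1.2 Our Contributions

With the conventions $0^{-1/2}=\infty$ and $\infty^{-1/2}=0$, define
$$\Lambda=\Lambda(\lambda,\varepsilon)=\max\Big\{1,\ \min\big\{|\lambda|^{-1/2},\ \ln(1/\varepsilon)\big\}\Big\}.$$
We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

**Theorem 1 (Exact Sample Complexity).** *For all $\lambda\in[-\infty,0]$, $0<\varepsilon\le5\cdot10^{-6}$, and $0<\delta\le1/8$,*
$$N^{\rm fix}_\lambda(\varepsilon,\delta)\asymp\frac{\Lambda}{\varepsilon^2}\ln\frac1\delta,\qquad N^{\rm unif}_\lambda(\varepsilon,\delta)\asymp N^{\rm na}_\lambda(\varepsilon,\delta)\asymp\frac{\Lambda}{\varepsilon^2}\Big(\Lambda+\ln\frac1\delta\Big).$$
*The upper bounds are attained with deterministic budgets.*

For comparison, BCK prove the upper bound $O(\varepsilon^{-2}\ln^3(1/(\varepsilon\delta)))$ and the lower bound $\Omega(\varepsilon^{-2}\ln(1/\delta))$. For the Rawls objective alone, their upper bound is $O(\varepsilon^{-2}\ln(1/(\varepsilon\delta)))$. Theorem 1 has the following consequences.

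- *No Logarithm Away from Nash.* A single non-adaptive run of $O(\varepsilon^{-2}\ln(1/\delta))$ rounds serves all levels in $[-\infty,-1]$.
- *A Transition at Nash.* As $\lambda\uparrow0$, the fixed-level cost grows like $|\lambda|^{-1/2}$. It saturates at $\Theta(\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\delta))$ once $|\lambda|\le\ln^{-2}(1/\varepsilon)$.
- *The Cost of Uniformity.* Learning the whole Rawls-to-Nash family takes $\Theta(\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/(\varepsilon\delta)))$ rounds. At constant $\delta$, this exceeds the cost of its hardest member by a factor of order $\ln(1/\varepsilon)$.
- *Necessity of Adaptivity.* At the Nash level, every non-adaptive procedure loses that same factor. This includes the procedure of BCK.

### 1.3 Techniques and Challenges

The Nash objective at price $p$ integrates the seller's cdf against the kernel $(p-v)^{-1/2}$. Every geometric scale of $p-v$ contributes equally to the squared norm of this kernel. For $\lambda<0$, the contributions fade after about $|\lambda|^{-1/2}$ scales. Distances below $\varepsilon^2$ never matter. Hence $\Lambda$ counts the relevant scales.

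Our upper bounds replace the double-sum estimators of BCK by fitted distributions. A *stability lemma* controls the resulting error at a price, for all levels up to $\lambda$, by a one-dimensional seminorm of the cdf errors. A *shielding lemma* shows that if this seminorm is small at $z$, then the data to the left of $z$ are also reliable for every price to its right. Chaining then gives the uniform rate.

The fixed-level rate cannot afford a union bound over prices. Discarding half of the prices, as in median elimination, need not halve the cost, because evaluating a price requires data far from it. We instead repeatedly *audit* the leading price by collecting more precise data next to it. By shielding, unreliable data need replacing only up to the nearest reliable point. An unfinished audit therefore has a chance of working inside the set of unreliable points. That set is small, so unfinished audits are rare.

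For the lower bounds, we hide a perturbation spread over order $\Lambda$ scales in an objective that is exactly flat on an interval. The uniform bound needs exponentially many such intervals in one instance, each optimal for a different fairness level. We build them by adding seller mass from left to right, using a single-crossing property in price and fairness level.

### 1.4 Related Work

The online study of bilateral trade goes back to Cesa-Bianchi et al. (2024), and its Rawlsian version to Bachoc et al. (2024). The closest work is BCK. We take from it the model, the uniform-in-fairness question, several elementary facts about Hölder means, and the lower bound for bounded $\Lambda$. Bachoc, Cesari, and Colomboni (2026) later studied regret for orders $\lambda\in(0,1]$ under bounded densities. Their results do not address the PAC gap considered here.

Adaptivity removes a union bound in best-arm identification (Even-Dar et al., 2006), and Maiti et al. (2026) study such gains in linear bandits. Our audits draw a precision level at random, a device familiar from multilevel Monte Carlo (Rhee and Glynn, 2015).

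Several ingredients of our lower bounds have precedents. Inverse-square-root kernels produce a logarithm in Wicksell's problem (Groeneboom and Jongbloed, 1995). The change of measure is that of Kaufmann et al. (2016). Gaining a logarithm from many disjoint error events is an idea from subset selection (Kalyanakrishnan et al., 2012). The non-adaptive bound is a second-moment argument, analogous to those for detecting a hidden path (Arias-Castro et al., 2008).

## 2 The Stability and Shielding Lemmas

Fix $\lambda\in[-\infty,0]$ and $\varepsilon\in(0,1)$. To treat the two *sides* of the market alike, put
$$X^1=S,\quad p^1=p,\qquad X^2=1-B,\quad p^2=1-p,$$
and let $F^i$ be the cdf of $X^i$. Then $G_\mu(p)=\mathbb E[M_\mu((p^1-X^1)_+,(p^2-X^2)_+)]$.

Set $w=\frac12+\frac1{2\Lambda}$ and $k(x)=x^{w-1}$, so that $\int_0^uk^2=\Lambda u^{1/\Lambda}$. For bounded measurable $f$, define the seminorm
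$$\|f\|_p=\sup_{\text{intervals }I\subseteq[0,p)}\Big|\int_Ik(p-v)f(v)\,dv\Big|.$$

**Lemma 2 (Stability Lemma).** *Let $G$ and $\widetilde G$ be the objectives of two instances with cdfs $(F^1,F^2)$ and $(\widetilde F^1,\widetilde F^2)$. For all $\mu\in[-\infty,\lambda]$ and $p\in[0,1]$,*
$$|G_\mu(p)-\widetilde G_\mu(p)|\le2\varepsilon+3\sum_{i=1}^2\|F^i-\widetilde F^i\|_{p^i}.$$

**Lemma 3 (Shielding Lemma).** *If $0\le z\le p\le1$, then $\|f\,\mathbb I_{[0,z)}\|_p\le\|f\|_z$.*

Both lemmas are proved in Appendix B.

## 3 Two Exploration Procedures

### 3.1 Estimators

Let $m=\lceil\varepsilon^{-2}\rceil$. The *grid* is $\mathcal G=\{0,1/m,\dots,1\}$, and the *cells* are the intervals $[j/m,(j+1)/m)$ for $0\le j<m$. A *grid interval* is a union of consecutive cells.

Let $\mathcal F$ be the set of nondecreasing functions $[0,1)\to[0,1]$ that are constant on cells. These are the cdfs of laws on $\mathcal G$, so any two of them define an instance.

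To *query side $i$ at $v$*, post $v$ if $i=1$ and $1-v$ if $i=2$, and keep that side's bit. The bit has mean $F^i(v)$. An *$s$-query estimate* of $F^i$ is the step function whose value on each cell is the average of $s$ queries at the cell's left endpoint. All ties and choices below are resolved by fixed measurable rules.

### 3.2 Uniform PAC Guarantees

> **Algorithm 1: Fit and Optimize**
>
> 1. Set $D=\lceil8^\Lambda\rceil$ and $s=\lceil8\Lambda\ln(9D/\delta)\rceil$.
> 2. For each side $i$, collect an $s$-query estimate $\widehat F^i$. Choose $\widetilde F^i\in\mathcal F$ minimizing $\max_{z\in\mathcal G}\|\widetilde F^i-\widehat F^i\|_z$.
> 3. For each $\mu\le\lambda$, recommend a maximizer over $\mathcal G$ of the objective $\widetilde G_\mu$ of $(\widetilde F^1,\widetilde F^2)$.

**Theorem 4 (Uniform Upper Bound).** *For $\varepsilon,\delta\in(0,1)$, Algorithm 1 is non-adaptive and $(34\varepsilon,\delta)$-PAC on $[-\infty,\lambda]$. It uses $2ms=O(\varepsilon^{-2}\Lambda(\Lambda+\ln(1/\delta)))$ rounds.*

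**Proof Sketch.** Approach each price from the left through its base-$D$ expansion. Shielding bounds the error by a sum of increments with geometrically decreasing variances, and stability transfers the bound to every level. The full proof is in Appendix C.2. ∎

### 3.3 Fixed-Level PAC Guarantees

The adaptive procedure keeps data in *layers* $r=0,1,2,\dots$, with base sample size $s=\lceil2\Lambda\ln(64/\delta)\rceil$. To *open* a cell on side $i$ at layer $r$, it makes $8^rs$ new queries at the cell's left endpoint. Their average is the value of $\widehat F^i_r$ on that cell.

A pair $(\widetilde F^1,\widetilde F^2)\in\mathcal F^2$ *fits the data at $p\in\mathcal G$* if
$$\Big|\int_Ik(p^i-v)\big(\widetilde F^i(v)-\widehat F_r^i(v)\big)\,dv\Big|\le2^{-r}\varepsilon\tag{1}$$
for every side $i$, every layer $r$, and every grid interval $I\subseteq[0,p^i)$ whose cells are all open on side $i$ at layer $r$. The *score* $U(p)$ is $\widetilde G_\lambda(p)$ for one such pair. If no pair fits, $U(p)=-\infty$.

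> **Algorithm 2: Audit the Leader**
>
> 1. Draw i.i.d. $R_1,\dots,R_m$ with $\mathbb P[R_t=r]=15\cdot16^{-r}$ for $r\ge1$. Redraw the whole sequence until $\sum_t8^{R_t}\le30m$.
> 2. Open all cells on both sides at layer $0$.
> 3. For $t=1,\dots,m$: let $p_t\in\mathcal G$ maximize the current score. On each side $i$, open at layer $R_t$ the rightmost cell of $[0,p_t^i)$ that is not yet open at that layer, if there is one.
> 4. Recommend $p_\iota$, where $\iota$ is uniform on $\{1,\dots,m\}$.

**Theorem 5 (Fixed-Level Upper Bound).** *For $\varepsilon,\delta\in(0,1)$, Algorithm 2 is $(58\varepsilon,\delta)$-PAC on $\{\lambda\}$. It uses at most $62ms=O(\varepsilon^{-2}\Lambda\ln(2/\delta))$ rounds.*

**Proof Sketch.** Call a point bad for a layer if that layer's error has a large seminorm there. The score of $p$ is reliable once, for every $r$, the run of layer-$r$ bad points ending at $p$ is open at layer $r+1$. If this fails for the leader at some $r$, then with probability $15\cdot16^{-r-1}$ the step opens a new cell of that run. Bad points are so rare that this failure occurs in less than a $\delta$ fraction of the steps, in expectation. The full proof is in Appendix C.3. ∎

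## 4 PAC Lower Bounds

**Theorem 6 (Lower Bounds Near Nash Fairness).** *There are universal constants $c,\Lambda_0>0$ such that, whenever $\Lambda(\lambda,\varepsilon)\ge\Lambda_0$ and $\delta\le1/8$,*
$$N^{\rm fix}_\lambda(\varepsilon,\delta)\ge\frac{c\Lambda}{\varepsilon^2}\ln\frac1\delta,\qquad N^{\rm unif}_\lambda(\varepsilon,\delta)\ge\frac{c\Lambda^2}{\varepsilon^2},\qquad N^{\rm na}_\lambda(\varepsilon,\delta)\ge\frac{c\Lambda^2}{\varepsilon^2}.$$
*These bounds hold even if the learner knows that $B\equiv1$.*

**Proof Sketch.** A *needle* perturbs the seller's cdf on $L\asymp\Lambda$ scales. Each scale raises the objective at a hidden price by order $\varepsilon/L$. Averaged over the hidden price, one query reveals $O(\varepsilon^2/L)$ information, which gives the first bound. For the second, we give each of $3^L$ fairness levels its own possible needle, which forces an average error probability of order $3^{-L}$ per needle. For the third, a second-moment calculation shows that a non-adaptive design with fewer than order $L^2/\varepsilon^2$ queries cannot detect the needle. The full proof is in Appendices D and E. ∎

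**Proof of Theorem 1.** For the upper bounds, apply Theorems 4 and 5 with $\varepsilon/58$ in place of $\varepsilon$, and note that $\Lambda(\lambda,\varepsilon/58)\le6\Lambda(\lambda,\varepsilon)$.

Both $N_\lambda^{\rm unif}$ and $N_\lambda^{\rm na}$ are at least $N_\lambda^{\rm fix}$, so Theorem 6 gives the lower bounds when $\Lambda\ge\Lambda_0$. When $\Lambda<\Lambda_0$, all three claimed rates have order $\varepsilon^{-2}\ln(1/\delta)$, and we use Theorem 7 of BCK. It states that $N^{\rm fix}_\lambda(\varepsilon,\delta)\ge c'\varepsilon^{-2}\ln\frac1{4\delta}$, with a universal $c'>0$, for all $\lambda\in[-\infty,0]$, $\delta<1/4$, and $\varepsilon\le(4-\sqrt2-\sqrt3)/160000$. This range contains ours, and $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$ for $\delta\le1/8$. ∎

## 5 Computational Costs

Algorithm 1 solves two linear programs with $m+1$ variables and $O(m^3)$ constraints. Each requested fairness level then costs $O(m^3)$ evaluations of $M_\mu$. Algorithm 2 uses $O(\ln m)$ layers. It solves $O(m^2)$ linear feasibility problems, each with $m$ variables and $O(m^2\ln m)$ constraints.

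## 6 Further Directions

We have not optimized the constants. Our rates are worst-case, and the hard instances have flat objectives, so instance-dependent guarantees for auditing would be of interest. It is also natural to ask for exact PAC rates at positive Hölder orders under bounded densities.

## Appendix A. Structural Properties of Hölder Means

For $\mu\in[-\infty,0]$, the mean $M_\mu$ is symmetric, homogeneous, continuous, and concave on $[0,\infty)^2$. It is nondecreasing in $x$, $y$, and $\mu$, and lies between $\min(x,y)$ and $\sqrt{xy}$. Concavity and $M_\mu(0,y)=0$ give
$$|M_\mu(x,y)-M_\mu(x',y)|\le M_\mu(|x-x'|,y)\le\sqrt{|x-x'|}\qquad(y\le1).\tag{2}$$
If $X$ has cdf $F$ on $[0,1]$, Tonelli's theorem gives
$$\mathbb E\big[M_\mu((p-X)_+,y)\big]=\int_0^p\partial_xM_\mu(p-v,y)F(v)\,dv.\tag{3}$$

Now let $\mu$ be finite and $x,y>0$. Write $M=M_\mu(x,y)$, $q=\ln(y/x)$, and $\theta=1/(1+e^{\mu q})$, so that $\theta(1-\theta)=\frac14\operatorname{sech}^2(\mu q/2)$. Differentiation yields
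$$\partial_xM=\frac{\theta M}{x},\qquad\partial_yM=\frac{(1-\theta)M}{y},\qquad-\partial_x^2M=(1-\mu)\theta(1-\theta)\frac{M}{x^2}.\tag{4}$$
For $\mu<0$ we have $M=\sqrt{xy}\,\cosh(\mu q/2)^{1/\mu}$. Hence $\ln M=\ln\sqrt{xy}+\frac q2\int_0^1\tanh(\mu qt/2)\,dt$, which also holds at $\mu=0$. It follows that
$$\frac{q^2}8\operatorname{sech}^2\frac{\mu q}2\ \le\ \partial_\mu\ln M=\frac{q^2}4\int_0^1t\operatorname{sech}^2\frac{\mu qt}2\,dt\ \le\ \frac{q^2}8.\tag{5}$$
Since $\sqrt{xy}=\max(x,y)e^{-|q|/2}$ and $q^2e^{-|q|/2}\le8$, we obtain
$$M\ge\sqrt{xy}\,e^{\mu q^2/8},\qquad0\le\partial_\mu M\le\max(x,y).\tag{6}$$

We write $\operatorname{kl}$ for the Bernoulli relative entropy. It satisfies $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$.

## Appendix B. Proofs of the Stability and Shielding Lemmas

Suppose that all superlevel sets of $\rho:[0,p)\to[0,C]$ are intervals. Writing $\rho=\int_0^C\mathbb I\{\rho>t\}\,dt$ gives
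$$\Big|\int_0^p\rho(v)k(p-v)f(v)\,dv\Big|\le C\|f\|_p.\tag{7}$$

**Proof of Lemma 3.** For an interval $I\subseteq[0,z)$, consider
$$\rho(v)=\mathbb I_I(v)\frac{k(p-v)}{k(z-v)}=\mathbb I_I(v)\Big(\frac{z-v}{p-v}\Big)^{1-w}.$$
This function takes values in $[0,1]$ and is monotone on $I$. Apply (7) at the point $z$. ∎

**Proof of Lemma 2.** We first show that
$$M_\mu(x,1)\le e\,x^w\qquad\text{for }x\in[\varepsilon^2,1]\text{ and }\mu\le\lambda.\tag{8}$$
If $\Lambda\ge\ln(1/\varepsilon)$, then $M_\mu(x,1)\le\sqrt x\le\varepsilon^{-1/\Lambda}x^w\le e\,x^w$. Otherwise $\Lambda\ge|\lambda|^{-1/2}$, so $\mu\le-\alpha$ for $\alpha=\Lambda^{-2}$. The arithmetic-geometric mean inequality with weights $w$ and $1-w$ gives
$$\frac{x^{-\alpha}+1}2\ge x^{-\alpha w}e^{-\operatorname{kl}(w,1/2)}\ge x^{-\alpha w}e^{-\alpha}.$$
Raising to the power $-1/\alpha$ gives $M_{-\alpha}(x,1)\le e\,x^w$, and (8) follows.

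Fix $y\in(0,1]$ and let $\phi(x)=\partial_xM_\mu(x,y)/k(x)$. By concavity, $\partial_xM_\mu(x,y)\le M_\mu(x,1)/x$. So (8) gives $0\le\phi\le e$ on $[\varepsilon^2,1]$.

The superlevel sets of $\phi$ are intervals. For $\mu=-\infty$, this is because $\phi(x)=x^{1-w}\mathbb I\{x<y\}$. For finite $\mu$, (4) gives $x\,(\ln\phi)'(x)=1-w-(1-\mu)(1-\theta)$, which is nonincreasing in $x$.

Now replace $F$ by another cdf $\widetilde F$ in (3). The range $p-v<\varepsilon^2$ changes the integral by at most $M_\mu(\varepsilon^2,y)\le\varepsilon$. By (7), the remaining range changes it by at most $e\|F-\widetilde F\|_p$. For $y=0$ there is no change. By independence, we may condition on the other trader's gain $y$ and replace the two marginals one at a time. Adding the two bounds proves the lemma. ∎

## Appendix C. Proofs for Exploration Guarantees

### C.1 Rounding and Concentration

Round $X^1$ and $X^2$ up to the grid. This leaves all queries at grid points unchanged. By (2), it changes each $G_\mu$ by at most $2\varepsilon$. Also by (2), the best grid price is $2\varepsilon$-optimal. Therefore a price that is $\eta$-optimal within $\mathcal G$ for the rounded instance is $(\eta+6\varepsilon)$-optimal for the original one.

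For the rest of this appendix we assume $F^1,F^2\in\mathcal F$ and compete with grid prices only. If $f$ is constant on cells and $p\in\mathcal G$, the supremum defining $\|f\|_p$ is attained on a grid interval, because the primitive of $k(p-\cdot)f$ is monotone on each cell.

**Lemma 7 (Concentration).** *Let $\xi$ be the error of an $s$-query estimate. For grid points $z'<z$ and $t>0$,*
$$\mathbb P\big[\|\xi\,\mathbb I_{[z',z)}\|_z>t\varepsilon\big]\le2\exp\Big(-\frac{st^2}{2\Lambda(z-z')^{1/\Lambda}}\Big).$$

**Proof.** Enumerate the cells of $[z',z)$ from left to right. Let $\xi_j$ be the error on the $j$th cell, and let $c_j$ be the integral of $k(z-\cdot)$ over it. By Cauchy-Schwarz,
$$\sum_jc_j^2\le\frac1m\int_0^{z-z'}k^2\le\varepsilon^2\Lambda(z-z')^{1/\Lambda}.$$
The seminorm is at most $2\max_n|\sum_{j\le n}c_j\xi_j|$. Each $c_j\xi_j$ is a sum of $s$ independent centered variables with range $c_j/s$. The maximal form of Hoeffding's inequality thus bounds the probability by $2\exp(-st^2\varepsilon^2/(2\sum_jc_j^2))$. ∎

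### C.2 Proof of Theorem 4

Let $\xi=\widehat F^i-F^i$ and $p\in\mathcal G$. Set $z_0=0$. For $n\ge1$, let $z_n$ be the least grid point with $\lfloor D^nz_n\rfloor=\lfloor D^np\rfloor$. This sequence is nondecreasing, eventually equals $p$, and satisfies $z_n-z_{n-1}\le D^{1-n}$. By Lemma 3,
$$\|\xi\|_p\le\sum_{n\ge1}\|\xi\,\mathbb I_{[z_{n-1},z_n)}\|_{z_n}.$$
By Lemma 7, the $n$th term exceeds $2^{-n}\varepsilon$ with probability at most
$$2\exp\Big(-\frac{s\,4^{-n}8^{n-1}}{2\Lambda}\Big)\le2\exp\Big(-\frac{sn}{8\Lambda}\Big)\le2\Big(\frac{\delta}{9D}\Big)^n.$$
As $p$ varies, the pair $(z_{n-1},z_n)$ takes at most $2D^n$ values. A union bound over pairs, indices $n$, and sides has total probability at most $8\sum_{n\ge1}(\delta/9)^n\le\delta$.

Outside this event, $\max_{z\in\mathcal G}\|\widehat F^i-F^i\|_z\le\varepsilon$ on both sides. Since $F^i\in\mathcal F$, the choice of $\widetilde F^i$ gives $\max_{z\in\mathcal G}\|\widetilde F^i-F^i\|_z\le2\varepsilon$. By Lemma 2, $|\widetilde G_\mu-G_\mu|\le14\varepsilon$ on $\mathcal G$ for all $\mu\le\lambda$. Each recommendation is therefore $28\varepsilon$-optimal within $\mathcal G$, and rounding adds $6\varepsilon$. ∎

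### C.3 Proof of Theorem 5

The number of rounds is at most $2ms+2s\sum_t8^{R_t}\le62ms$. Since $\mathbb E[8^{R_t}]=15$, Markov's inequality shows that each draw in line 1 is accepted with probability at least $1/2$. It thus suffices to bound the failure probability by $\delta/2$ when $(R_t)$ is i.i.d. without conditioning.

For the analysis, draw all the estimates $\widehat F_r^i$ in advance, independently of $(R_t)$ and $\iota$. Opening a cell then reveals one of their values.

Call $z\in\mathcal G$ *$(i,r)$-bad* if $\|\widehat F_r^i-F^i\|_z>2^{-r}\varepsilon$. Call a cell $(i,r)$-bad if its right endpoint is. The point $0$ is never bad. By Lemma 7, any given point is $(i,r)$-bad with probability at most
$$2\exp\Big(-\frac{2^rs}{2\Lambda}\Big)\le2\Big(\frac\delta{64}\Big)^{r+1}=:\delta_r.$$
In particular, almost surely no grid point is bad at all layers on the same side.

For $p\in\mathcal G$, let $z^i_r(p)$ be the largest grid point in $[0,p^i]$ that is not $(i,r)$-bad. Every cell of $[z_r^i(p),p^i)$ is $(i,r)$-bad. Say that $p$ is *$(i,r)$-covered* at a given step if all these cells are open on side $i$ at layer $r+1$. Say that $p$ is *covered* if this holds for all $i$ and $r$.

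*Step 1: if $p$ is covered and $U(p)>-\infty$, then $|U(p)-G_\lambda(p)|\le26\varepsilon$.*

Let $(\widetilde F^1,\widetilde F^2)$ be the pair defining $U(p)$, and fix a side $i$. Put $y_{-1}=0$, $y_r=\max_{n\le r}z_n^i(p)$, and $T_r=[y_{r-1},y_r)$. Since $y_r=p^i$ for large $r$, the intervals $T_r$ partition $[0,p^i)$.

If $T_r$ is nonempty, then $y_r=z_r^i(p)$, and Lemma 3 gives
$$\|(\widehat F_r^i-F^i)\mathbb I_{T_r}\|_{p^i}\le2^{-r}\varepsilon.$$
Moreover, all cells of $T_r$ are open at layer $r$. For $r=0$ this follows from line 2. For $r\ge1$ it follows from coverage, since $T_r\subseteq[z^i_{r-1}(p),p^i)$. Hence (1) gives
$$\|(\widetilde F^i-\widehat F^i_r)\mathbb I_{T_r}\|_{p^i}\le2^{-r}\varepsilon.$$
Summing both bounds over $r$ yields $\|\widetilde F^i-F^i\|_{p^i}\le4\varepsilon$. Lemma 2 proves the claim.

*Step 2: the leader is usually covered.*

Let $A_t^{i,r}$ be the event that $p_t$ is not $(i,r)$-covered when it is selected. This event depends only on the pre-drawn estimates and $R_1,\dots,R_{t-1}$, so it is independent of $R_t$.

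On $A_t^{i,r}\cap\{R_t=r+1\}$, the cell opened on side $i$ lies in $[z_r^i(p_t),p_t^i)$, and so it is $(i,r)$-bad. Each cell is opened at most once on that side and layer. The expected number of $(i,r)$-bad cells is at most $m\delta_r$, so
$$15\cdot16^{-r-1}\sum_{t=1}^m\mathbb P[A_t^{i,r}]\le m\delta_r.$$
Thus $p_\iota$ is uncovered at step $\iota$ with probability at most $2\sum_r16^{r+1}\delta_r/15$.

*Step 3: conclusion.*

Let $p_\star$ maximize $G_\lambda$ on $\mathcal G$. With probability at least $1-2\sum_r\delta_r$, the point $p_\star^i$ is not $(i,r)$-bad for any $i$ and $r$. In that case, at every step, $p_\star$ is covered and the true cdfs fit the data at $p_\star$. If $p_\iota$ is also covered at step $\iota$, then Step 1 gives, for the scores at that step,
$$G_\lambda(p_\iota)\ge U(p_\iota)-26\varepsilon\ge U(p_\star)-26\varepsilon\ge G_\lambda(p_\star)-52\varepsilon.$$
The total failure probability is at most
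$$5\sum_{r\ge0}16^r\delta_r\le\frac{10\delta}{64}\sum_{r\ge0}4^{-r}<\frac\delta2.$$
Rounding adds $6\varepsilon$ to the error. ∎

## Appendix D. The Hard Instances

From now on $B\equiv1$. For a finite measure $\sigma$ on $[0,1]$, with total mass $|\sigma|$, set
$$V_\mu^\sigma(p)=\int M_\mu((p-s)_+,1-p)\,\sigma(ds).$$
This function is continuous. It vanishes to the left of the support of $\sigma$ and is concave to the right of it. When $\sigma$ is Lebesgue measure, we denote it by $W_\mu$.

### D.1 Plateaus for Many Fairness Levels

**Lemma 8 (Single Crossing).** *There are universal constants $\alpha_0\in(0,1]$, $\ell\in(0,1/2000]$, and $c_0>0$ such that the following holds, with $K=[\frac34-\ell,\frac34+\ell]$, whenever $-\alpha_0\le\mu\le\mu'\le0$.*

1. *$W_\mu$ is nondecreasing on $[0,\frac12]$, and $W_\mu''\le-\frac12$ on $[\frac12,1)$. Its maximizer is within $\ell/2$ of $\frac34$.*
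2. *For every finite measure $\sigma$ on $K$, the function $p\mapsto(W_{\mu'}+V^\sigma_{\mu'}-W_\mu-V^\sigma_\mu)(p)-c_0(\mu'-\mu)p$ is nondecreasing on $K$.*

**Proof.** We start with part 2. With $\rho=p/(1-p)$, homogeneity gives $W_\mu(p)=(1-p)^2\int_0^\rho M_\mu(r,1)\,dr$. Hence
$$W_\mu'(p)=M_\mu(\rho,1)-2(1-p)\int_0^\rho M_\mu(r,1)\,dr.$$
By (5), (6), and dominated convergence, $\partial_\mu W'_\mu(p)$ is jointly continuous. At $(\mu,p)=(0,\frac34)$ it equals
$$\frac18\Big(\sqrt3\ln^23-\frac12\int_0^3\sqrt r\,\ln^2r\,dr\Big)=\frac{\sqrt3}{18}(3\ln3-2)>0.$$
Choose $\alpha_0,\ell,c_0$ so that it is at least $c_0$ on $[-\alpha_0,0]\times K$.

It remains to show that each point $s\in K$ contributes a nondecreasing function to $V_{\mu'}^\sigma-V_\mu^\sigma$. The contribution is continuous and vanishes for $p\le s$. For $p>s$ in $K$, put $x=p-s$ and $y=1-p$, so that $q=\ln(y/x)\ge5$ and $\theta\ge\frac12$. By (4), the derivative of $M_\mu(p-s,1-p)$ in $p$ is $ME$, where
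$$E=\frac\theta x-\frac{1-\theta}y\ge\frac12\Big(\frac1x+\frac1y\Big)\tanh\frac q2.$$
Using (5) and $\partial_\mu\theta=-\frac q4\operatorname{sech}^2(\mu q/2)$, we get
$$\partial_\mu(ME)\ge M\Big(\frac1x+\frac1y\Big)\frac q{16}\operatorname{sech}^2\Big(\frac{\mu q}2\Big)\Big(q\tanh\frac q2-4\Big)\ge0.$$
This proves part 2.

For part 1, the map $p\mapsto M_\mu(p-s,1-p)$ is concave on $[s,1]$ and symmetric about $(1+s)/2\ge\frac12$. So $W_\mu$ is nondecreasing on $[0,\frac12]$. Differentiating $W_\mu(p)=\int_0^pM_\mu(x,1-p)\,dx$ twice gives
$$W_\mu''(p)=(\partial_xM_\mu-2\partial_yM_\mu)(p,1-p)+\int_0^p\partial_y^2M_\mu(x,1-p)\,dx.$$
The integral is nonpositive. For $p\ge\frac12$, (4) gives $\partial_xM_\mu\le\frac12\le\partial_yM_\mu$ at $(p,1-p)$. Hence $W_\mu''\le-\frac12$.

Finally, by (6), $W_\mu$ converges uniformly as $\mu\uparrow0$ to $W_0(p)=\frac23p^{3/2}(1-p)^{1/2}$, whose unique maximizer is $\frac34$. Decreasing $\alpha_0$ if necessary completes the proof. ∎

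The next construction is a one-sided version of balayage from potential theory.

**Lemma 9 (Flattening).** *Let $0<a<b<1$ and $\mu\le0$. Let $g$ be continuous, concave, and nonincreasing on $[a,1]$. There is a finite measure $\sigma$ on $[a,b]$ such that $g+V_\mu^\sigma$ is constant on $[a,b]$ and nonincreasing on $[b,1]$.*

**Proof.** Divide $[a,b]$ into $2^n$ equal parts, with endpoints $x_0<\dots<x_{2^n}$. Starting from $g_0=g$, we construct functions $g_i$ that equal $g(a)$ at $x_0,\dots,x_i$, and that are concave and at most $g(a)$ on $[x_i,1]$.

Given $g_i$, place at $x_i$ an atom of mass
$$\frac{g(a)-g_i(x_{i+1})}{M_\mu(x_{i+1}-x_i,\,1-x_{i+1})}\ge0,$$
and add its contribution to obtain $g_{i+1}$. Then $g_{i+1}$ equals $g(a)$ at $x_0,\dots,x_{i+1}$ and is concave on $[x_i,1]$. It is therefore at most $g(a)$ on $[x_{i+1},1]$.

Let $\sigma_n$ be the resulting measure. Evaluating the last function at $(1+b)/2$ gives $|\sigma_n|(1-b)/2\le g(a)-g(1)$. The masses are thus bounded, and a subsequence converges weakly to a measure $\sigma$ on $[a,b]$. Along it, $V_\mu^{\sigma_n}\to V_\mu^\sigma$ pointwise.

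So $g+V_\mu^\sigma$ equals $g(a)$ at all dyadic points of $[a,b]$, and by continuity on all of $[a,b]$. On $[b,1]$ it is concave and at most $g(a)$, hence nonincreasing. ∎

For $\lambda\le0$ and an integer $J\ge1$, define
$$H=\frac\ell{4J},\qquad\Delta=\frac{H^2}{28},\qquad\lambda_j=\lambda-(J-j)\Delta\quad(1\le j\le J).$$

**Proposition 10 (Plateaus).** *Suppose $\lambda_1\ge-\alpha_0$. There are a measure $\sigma$ on $K$ with $|\sigma|\le6$, and intervals $I_1,\dots,I_J\subseteq K$ of length $H$ with disjoint interiors, such that each $g_j=W_{\lambda_j}+V_{\lambda_j}^\sigma$ has the following properties.*

1. *$g_j$ attains its maximum over $[0,1]$ at every point of $I_j$.*
2. *If $i\ne j$ and $p\in I_i$ is at distance at least $H/6$ from both ends of $I_i$, then $g_j(p)\le\max g_j-c_0\Delta H/6$.*

**Proof.** *Construction.* We define intervals $I_j=[a_j,b_j]$ and measures $\sigma^j$ inductively, with $\sigma^0=0$. Put $h_j=W_{\lambda_j}+V_{\lambda_j}^{\sigma^{j-1}}$. Let $a_1$ maximize $h_1$. For $j\ge2$, let $a_j$ maximize $h_j$ on $[b_{j-1},1]$, where $h_j$ is concave.

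Set $b_j=a_j+H$. Apply Lemma 9 to $h_j$ at level $\lambda_j$ with $[a,b]=I_j$, and add the resulting measure to $\sigma^{j-1}$ to obtain $\sigma^j$. Then $\bar h_j=W_{\lambda_j}+V^{\sigma^j}_{\lambda_j}$ is constant on $I_j$ and nonincreasing on $[b_j,1]$.

We check by induction that $b_j\le a_1+(2j-1)H$ and $|\sigma^j|\le6$. The first bound is clear for $j=1$. Since $2JH=\ell/2$, it implies $[a_1,b_j+H]\subseteq K$. In that case
$$0.124\,|\sigma^j|\le\bar h_j(\tfrac78)\le\bar h_j(b_j)\le\tfrac12+\sqrt{2\ell}\,|\sigma^j|\le\tfrac12+0.032\,|\sigma^j|,$$
so $|\sigma^j|\le6$.

For $j<J$, (6) now gives $0\le h_{j+1}-\bar h_j\le7\Delta$. On $[b_j,1]$, the function $\bar h_j$ is nonincreasing and $\bar h_j(p)+p^2/4$ is concave. Hence $\bar h_j(b_j+d)\le\bar h_j(b_j)-d^2/4$. Taking $d=a_{j+1}-b_j$ yields
$$\bar h_j(b_j)\le h_{j+1}(b_j)\le h_{j+1}(a_{j+1})\le\bar h_j(b_j)-d^2/4+7\Delta.$$
Thus $d\le H$, which completes the induction.

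*Shape.* Put $\sigma=\sigma^J$, $b_0=a_1$, and $a_{J+1}=b_J+H$. The mass added after stage $i$ lies in $[a_{i+1},1]$, so $g_i=\bar h_i$ on $[0,a_{i+1}]$. Consequently $g_i$ is nondecreasing on $[b_{i-1},b_i]$ and nonincreasing on $[a_i,a_{i+1}]$.

Fix $j$ and apply part 2 of Lemma 8. For $i<j$, the function $g_j$ increases at rate at least $c_0\Delta$ on $[b_{i-1},b_i]$. For $i>j$, it decreases at rate at least $c_0\Delta$ on $[a_i,a_{i+1}]$.

On $[0,a_1]$ we have $g_j=W_{\lambda_j}$. This is nondecreasing by Lemma 8, because $W_{\lambda_j}'(a_1)\ge W'_{\lambda_1}(a_1)=0$. On $[b_J,1]$, the function $g_j$ is concave and initially nonincreasing, so it is nonincreasing throughout.

Altogether, $g_j$ is nondecreasing on $[0,b_j]$ and nonincreasing on $[a_j,1]$. This gives part 1, and the rates above give part 2. ∎

### D.2 Multiscale Needles

Let $L=\lfloor\Lambda/10\rfloor$, and take either $J=1$ or $J=3^L$. Set
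$$\gamma=\frac{200\varepsilon}L,\qquad u=\frac H{12},\qquad u_r=3^{-r}u.$$
For a large enough universal $\Lambda_0$, the condition $\Lambda\ge\Lambda_0$ implies
$$\begin{gathered}L>600,\qquad|\lambda_1|\le2\Lambda^{-2}\le\alpha_0,\qquad H\ge u_L\ge e^{-\Lambda/4},\\ \pi\gamma u_L^{-3/2}\le\tfrac1{100},\qquad c_0\Delta H/60\ge600\varepsilon.\end{gathered}\tag{9}$$
Indeed, $\Lambda>1$ forces $|\lambda|\le\Lambda^{-2}$ and $\varepsilon\le e^{-\Lambda}$. The first line then follows from $(J-1)\Delta\le3^{-L}$, $u_L\ge9^{-L}\ell/48$, and $\frac1{10}\ln9<\frac14$. The second line follows from the first and $\varepsilon\le e^{-\Lambda}$.

The *base seller* has law $\frac1{10}(\text{Lebesgue}+\sigma)$, with the remaining mass at $1$. Its objective at level $\lambda_j$ is $g_j/10$. Its cdf $F$ takes values in $[0.07,0.7]$ on $K$, and $F(v)-v/10$ is nondecreasing.

Let $\psi(x)=-\sin(\pi x)\,\mathbb I\{1\le x\le3\}$. The *needle at $z$* is
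$$f_z(v)=\gamma\sum_{r=1}^Lu_r^{-1/2}\,\psi\Big(\frac{z-v}{u_r}\Big).$$
The supports of its summands lie in $[z-u,z]$ and have disjoint interiors. By (9), $f_z$ is $\frac1{100}$-Lipschitz. Moreover,
$$\int f_z^2=\gamma^2L,\qquad|f_z(v)|\le\gamma\sqrt{3/|z-v|}.\tag{10}$$
By (3), adding $f_z$ to the seller's cdf adds to $G_\mu(p)$ the quantity
$$\Phi_{z,\mu}(p)=\int_0^p\partial_xM_\mu(p-v,1-p)f_z(v)\,dv.$$

**Lemma 11 (Effect of a Needle).** *For $z\in K$ and $\mu\in[\lambda_1,0]$:*

1. *$|\Phi_{z,\mu}(p)|\le600\varepsilon$ for all $p$;*
2. *$\Phi_{z,\mu}(p)=0$ for $p\le z-u$, and $0\le\Phi_{z,\mu}(p)\le\gamma\,(u/(p-z))^{3/2}$ for $p\ge z+u$;*
3. *$\Phi_{z,\mu}(z)\ge2\varepsilon$.*

**Proof.** The case $p=1$ is trivial. Otherwise let $\kappa=\partial_xM_\mu(\cdot,1-p)$. By (4) and $|\mu|\le1$,
$$0\le\kappa(x)\le x^{-1/2},\qquad0\le-\kappa'(x)\le\tfrac12x^{-3/2}.$$
The $r$th summand contributes at most $\gamma u_r^{-1/2}\int_0^{2u_r}x^{-1/2}dx\le3\gamma$ in absolute value. Since $3\gamma L=600\varepsilon$, part 1 follows.

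The first claim of part 2 follows from the support of $f_z$. For $p=z+d$ with $d\ge0$, use $\psi(x+1)=-\psi(x)\le0$ on $[1,2]$ to write
$$\Phi_{z,\mu}(p)=\gamma\sum_{r=1}^Lu_r^{1/2}\int_1^2\psi(x)\big[\kappa(d+u_rx)-\kappa(d+u_rx+u_r)\big]dx.\tag{11}$$
For $d>0$, each bracket lies in $[0,\frac12u_rd^{-3/2}]$. Since $\sum_ru_r^{3/2}\le u^{3/2}$, part 2 follows.

For part 3, take $d=0$, $y=1-z\ge0.249$, and $x\in[u_L,u]$. By (9), $0\le q\le\Lambda/4$, so $|\mu|q^2\le\frac18$ and $|\mu|q\le1$. Then (4) and (6) give
$$-\kappa'(x)\ge\tfrac14\operatorname{sech}^2(\tfrac12)\sqrt{0.249}\,e^{-1/64}x^{-3/2}\ge\tfrac1{12}x^{-3/2}.$$
Each term of the sum in (11) is therefore at least $\frac2\pi\cdot\frac1{12}\cdot3^{-3/2}>\frac1{100}$. Hence $\Phi_{z,\mu}(z)\ge\gamma L/100=2\varepsilon$. ∎

Let $K_j$ be the middle half of $I_j$. It has length $H/2=6u$. For $A\subseteq\{1,\dots,J\}$ and $\mathbf z\in K_1\times\dots\times K_J$, let $\nu_{A,\mathbf z}$ be the instance with seller cdf $F+\sum_{j\in A}f_{z_j}$.

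Each $f_{z_j}$ is supported in the interior of $I_j$, so the sum of the needles is $\frac1{100}$-Lipschitz. The perturbed function is therefore a valid cdf, with values in $[0.06,0.71]$ on $K$.

**Lemma 12 (Localization).** *Under $\nu_{A,\mathbf z}$, if $j\in A$, every $\varepsilon$-optimal price $p$ at level $\lambda_j$ satisfies $|p-z_j|<u$.*

**Proof.** Let $g^\star=\max g_j/10$. The points $z_i$ are at least $6u$ apart. Parts 2 and 3 of Lemma 11 thus give $G_{\lambda_j}(z_j)\ge g^\star+2\varepsilon$.

Suppose that $|p-z_j|\ge u$. The needles at distance at least $u$ from $p$ contribute in total at most $\gamma\sum_{n\ge1}n^{-3/2}\le3\gamma<\varepsilon$. At most one other needle $i\ne j$ is closer, and it contributes at most $600\varepsilon$. In that case $p\in I_i$ is at least $H/6$ from both ends, so the base objective is at most $g^\star-600\varepsilon$ by Proposition 10 and (9). In all cases $G_{\lambda_j}(p)<g^\star+\varepsilon$. ∎

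## Appendix E. Proofs of the PAC Lower Bounds

### E.1 Adaptive Algorithms

Consider two instances with $B\equiv1$ and seller cdfs $F_0,F_1$. For any event $E$ determined by the algorithm's output,
$$\operatorname{kl}(\mathbb P_0[E],\mathbb P_1[E])\le\mathbb E_0\sum_{t\le\tau}\operatorname{kl}(F_0(P_t),F_1(P_t)).\tag{12}$$
To see this, apply the chain rule for relative entropy to the internal randomness and the feedback up to time $\min(\tau,T)$. Apply data processing to $E\cap\{\tau\le T\}$. Then let $T\to\infty$, using the lower semicontinuity of $\operatorname{kl}$.

Take an algorithm that is $(\varepsilon,\delta)$-PAC on $\{\lambda_1,\dots,\lambda_J\}$, with sample complexity $n<\infty$. Draw the $z_j$ independently and uniformly from the $K_j$. Independently, draw $(A,j)$ uniformly among the $J2^{J-1}$ pairs with $j\notin A$. Define
$$C_i=\{|\widehat p_{\lambda_i}-z_i|<u\},\qquad E_{A,j}=\Big(\bigcap_{i\in A}C_i\Big)\setminus C_j.$$
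Let $\mathsf a$ and $\mathsf b$ be the averages, over these draws, of $\mathbb P_{A,\mathbf z}[E_{A,j}]$ and $\mathbb P_{A\cup\{j\},\mathbf z}[E_{A,j}]$, respectively.

*The event is likely without needle $j$.* Under $\nu_{A,\mathbf z}$, Lemma 12 shows that $\bigcap_{i\in A}C_i$ has probability at least $7/8$. That instance does not depend on $z_j$, and any given price is within $u$ of $z_j$ with probability at most $1/3$. Hence $\mathsf a\ge\frac78\cdot\frac23\ge\frac12$.

*The event is unlikely with needle $j$.* For a fixed set $A'$, the events $E_{A'\setminus\{j\},j}$ with $j\in A'$ are disjoint. By Lemma 12, each implies failure under $\nu_{A',\mathbf z}$. Their probabilities thus sum to at most $\delta$. Summing over $A'$ gives $\mathsf b\le2^J\delta/(J2^{J-1})=2\delta/J$.

*The instances are close on average.* At a price $v$, the feedback laws under $\nu_{A,\mathbf z}$ and $\nu_{A\cup\{j\},\mathbf z}$ have relative entropy at most $20f_{z_j}(v)^2$. By (10) and the disjointness of the interiors of the $I_j$,
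$$\sum_{j\notin A}\mathbb E_{z_j}\big[f_{z_j}(v)^2\big]\le\frac{2\gamma^2L}H\qquad\text{for every }v.$$
The law $\mathbb P_{A,\mathbf z}$ does not depend on $(z_j)_{j\notin A}$. Averaging (12) and using the joint convexity of $\operatorname{kl}$ therefore gives
$$\operatorname{kl}(\mathsf a,\mathsf b)\le\frac{2^J}{J2^{J-1}}\cdot\frac{40\gamma^2L}H\,n=\frac{320\cdot200^2}{\ell}\cdot\frac{\varepsilon^2n}L.$$

For $0<x\le\frac14$ we have $4x(1-x)\le x^{1/5}$, and so $\operatorname{kl}(\frac12,x)\ge\frac1{10}\ln\frac1x$. Also $\operatorname{kl}(\mathsf a,\mathsf b)\ge\operatorname{kl}(\frac12,2\delta/J)$. We conclude that, for a universal $c_1>0$,
$$n\ge\frac{c_1L}{\varepsilon^2}\ln\frac J{2\delta}.$$
With $J=1$, the only level is $\lambda$, which gives the bound on $N_\lambda^{\rm fix}$. With $J=3^L$, all levels lie in $[-\infty,\lambda]$, which gives the bound on $N^{\rm unif}_\lambda$. ∎

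### E.2 Non-Adaptive Algorithms

Take $J=1$, so that $H=\ell/4$ is a universal constant. Consider a non-adaptive algorithm that is $(\varepsilon,\delta)$-PAC on $\{\lambda\}$, with $\mathbb E[\tau]=n$. By Appendix E.1, $n>0$.

Let $K^-$ and $K^+$ be the first and last quarters of $K_1$. They have length $H/8$ and are $3u$ apart. Let $Q^\pm$ be the joint law of the internal randomness and the feedback when one needle is placed uniformly in $K^\pm$. Let $Q^0$ be this law under the base seller.

By Lemma 12, $\operatorname{TV}(Q^+,Q^-)\ge3/4$. We will show that $\operatorname{TV}(Q^\pm,Q^0)\le3/10$ if $n\gamma^2$ is below a universal constant, which is a contradiction.

*Removing densely sampled locations.* Condition on the internal randomness, which fixes $P_1,\dots,P_\tau$. With probability at least $9/10$ we have $\tau\le10n$. Assume this, and put $C_1=4800/H$. Call $z$ *sparse* if
$$\#\{t\le\tau:|P_t-z|<\rho\}\le C_1n\rho\qquad\text{for all }\rho>0.$$
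By the weak-type Hardy-Littlewood maximal inequality, the points that are not sparse have measure at most $6\tau/(C_1n)\le H/80$. Conditioning the uniform prior on $K^\pm$ to sparse points thus changes the mixture by at most $1/10$ in total variation. The conditioned prior has density at most $10/H$.

*Overlap of two needles.* Let $z,z'$ be sparse, with $d=|z-z'|>0$. Define the nonincreasing function $\varphi(\rho)=(\rho\max(\rho,d/2))^{-1/2}$ on $(0,1]$. Every $v$ is at distance at least $d/2$ from the farther of $z$ and $z'$. So (10) gives
$$|f_z(v)f_{z'}(v)|\le3\gamma^2\big(\varphi(|v-z|)+\varphi(|v-z'|)\big).$$
Integrating the sparsity condition over the superlevel sets of $\varphi$ yields
$$\sum_{t\le\tau}|f_z(P_t)f_{z'}(P_t)|\le6\gamma^2C_1n\int_0^1\varphi=6\gamma^2C_1n\ln\frac{2e^2}d.$$

*Second moment.* Let $z,z'$ be independent draws from the conditioned prior, and put $\beta=120C_1n\gamma^2$. On each instance, the feedback bits are independent given the design. Hence the $\chi^2$-divergence of the conditioned mixture from the base law satisfies
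$$1+\chi^2=\mathbb E_{z,z'}\prod_{t\le\tau:\,P_t\in K}\Big(1+\frac{f_z(P_t)f_{z'}(P_t)}{F(P_t)(1-F(P_t))}\Big)\le\mathbb E_{z,z'}\Big[\Big(\frac{2e^2}{d}\Big)^{\beta}\Big].$$
The density bound gives $\mathbb E[d^{-1/2}]\le40/H$. For $\beta\le1/2$, Jensen's inequality then bounds the right side by $(160/H)^{2\beta}$. So there is a universal $\beta_0>0$ such that $\beta\le\beta_0$ implies $\chi^2\le1/25$, and hence a total variation distance of at most $1/10$.

The event $\{\tau>10n\}$, the conditioning of the prior, and this last distance each contribute at most $1/10$. Thus $\beta\le\beta_0$ gives $\operatorname{TV}(Q^\pm,Q^0)\le3/10$, which is impossible. Therefore
$$n>\frac{\beta_0}{120C_1\gamma^2}\asymp\frac{\Lambda^2}{\varepsilon^2}.$$
This completes the proof of Theorem 6. ∎
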